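# The Statistical Price of Uniform Convexity in Minimum Norm Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kur, Abdalla, Bizeul and Yang bounded the structural error of minimum-norm interpolators using the uniform convexity and smoothness of the norm. We determine how small the error can be when the uniformly convex norm is chosen optimally. The model is $s$-sparse linear regression with standard Gaussian covariates and noise, with $n\ge C$ samples in dimension $d\ge Cn$. Consider all $r$-uniformly convex norms of type $p$, with a small enough fixed convexity constant and a large enough fixed type constant. The best worst-case mean squared error exceeds the noise floor $n/(d-n-1)$ by an amount of order

$$\min\Big\{1,\ \frac{s\log(ed/s)}{n}+\Big(\frac sn\Big(\frac ds\Big)^{2-2/p}\Big)^{r}\Big\}.$$

The lower bound assumes no symmetry or position of the norm. The upper bound comes from an explicit renorming of $\ell_p$, whose interpolator can be polynomially more accurate than that of $\ell_p$. If only the 2-uniform convexity constant $t\in(0,1)$ is prescribed, the formula holds with $r=2$ and $p=1+t$, up to logarithmic factors in its last term.

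## 1. Introduction

An overparameterized model can fit noisy labels exactly and still predict well. For minimum-norm interpolators, whether this happens depends on the norm. Hilbert norms need a favorable covariance spectrum (Bartlett et al., 2020). With isotropic covariates and a sparse signal, $\ell_p$-norms with $1<p<2$ can succeed where Hilbert norms fail. Building on Koehler et al. (2021), Donhauser et al. (2022) showed that for a 1-sparse signal, in the consistent polynomial regime, their error is of order $n/d+d^{2p-2}/n^p$.

Kur et al. (2024) explained such rates through the local theory of Banach spaces. For a 2-uniformly convex, $p$-uniformly smooth norm whose unit ball has Gaussian complexity $\mathcal G$, they bound the structural error by $\mathcal G^p$, up to geometric factors. They announce a localized bound $\mathcal G^{2p}$, which is the $\ell_p$ rate, and expect it to be a lower bound as well under sufficient regularity. They also observe that nontrivial type forces $\mathcal G$ to be large when there are many signals to learn.

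Kur and Bizeul (2026) have since proved the localized upper bound for linear models in John's or isotropic position. Kur and Pathak (2026) bound the shrinkage of the signal from above for norms in isotropic position. Barzilai and Shamir (2026) and Adamczak et al. (2026) give further upper bounds beyond Gaussian covariates.

These results leave open how well a uniformly convex norm can do. A large Gaussian complexity weakens an upper bound, but it does not show that the estimator fails. The lower bound $n/d$ holds for all interpolators (Muthukumar et al., 2020), so it does not detect curvature. Lower bounds for general convex penalties (Bellec, 2018; Celentano and Montanari, 2022) do not quantify its cost either.

We answer the question for sparse regression with isotropic Gaussian covariates. Theorem 1 shows that uniform convexity forces an error in the direction of the signal. Theorem 2 turns this into a risk lower bound for every uniformly convex norm. Theorem 3 constructs a renorming of $\ell_p$ that attains the bound, and Theorems 4 and 5 state the resulting optimal rates.

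In particular, under 2-uniform convexity the optimal power of the complexity is $4$ rather than $2p$. For example, take $d=n^2$, $p=8/7$ and a 1-sparse signal. The $\ell_p$-interpolator has error of order $n^{-4/7}$. An equivalent 2-uniformly convex norm has the minimax error $\log(n)/n$.

## 2. Preliminaries

**Notation:** $C,c>0$ are constants that may change between lines. They are absolute unless a dependence is indicated, and the same convention applies to $\lesssim$ and $\asymp$. We write $|\cdot|$ for the Euclidean norm, $X^+$ for the pseudoinverse, and $\mathbb E_\pm$ for the average over a sign. The exponent $q$ is conjugate to $p$. The letter $g$ denotes a standard Gaussian vector, and $\varepsilon_i$ are independent random signs.

### 2.1. Setting

Let $d\ge n+2$. We observe $X\in\mathbb R^{n\times d}$ and $y=Xw^*+\xi$, where all entries of $X$ and $\xi$ are independent $N(0,1)$ variables. For a strictly convex norm on $\mathbb R^d$, put

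$$\widehat w(z):=\operatorname*{argmin}_{Xw=z}\|w\|,\qquad \widehat w:=\widehat w(y).$$

Let $P=X^+X$ and $b_0=X^+\xi$. The vector $b_0$ is rotationally invariant, and $|b_0|^2$ is distributed as a ratio $\chi^2_n/\chi^2_{d-n+1}$ of independent variables. Every interpolator satisfies $P(\widehat w-w^*)=b_0$. Therefore

$$\mathbb E|\widehat w-w^*|^2=\frac{n}{d-n-1}+\Delta(w^*),\qquad \Delta(w^*):=\mathbb E|(I-P)(\widehat w-w^*)|^2. \tag{1}$$

Only the *excess error* $\Delta$ depends on the norm. Since $\mathbb E_\xi b_0=0$, Jensen's inequality shows that it dominates the structural error of Kur et al. (2024):

$$T_1:=\mathbb E_X|\mathbb E_\xi\widehat w-w^*|^2\le\Delta(w^*). \tag{2}$$

For $1\le s\le d$, let $\Sigma_s$ be the set of vectors with at most $s$ nonzero coordinates and Euclidean norm at most one. Define

$$\Delta_s(\|\cdot\|):=\sup_{w^*\in\Sigma_s}\Delta(w^*),\qquad \rho_s:=\frac{s\log(ed/s)}n,\qquad G_p:=\sqrt{\frac sn}\Big(\frac ds\Big)^{1-1/p}.$$

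The minimax rate over $\Sigma_s$ is $\min\{1,\rho_s\}$. Up to constants depending on $p>1$, $G_p$ is the Gaussian complexity of the smallest $\ell_p$-ball containing $\Sigma_s$.

### 2.2. Curvature, type and K-convexity

A norm is $UC(r)$ with constant $t>0$, where $2\le r<\infty$, if for all $x,h$

$$\mathbb E_\pm\|x\pm h\|^r\ge\|x\|^r+t\|h\|^r.$$

It is $US(p)$ with constant $A$ if $\mathbb E_\pm\|x\pm h\|^p\le\|x\|^p+A\|h\|^p$. It has *type $p$* with constant $\tau$ if

$$\Big(\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|^2\Big)^{1/2}\le\tau\Big(\sum_i\|x_i\|^p\Big)^{1/p}$$

for all finite sequences. Let $\beta_k$ be the best type 2 constant for sequences of $k$ vectors. By Hölder's inequality, type $p$ gives $\beta_k\le\tau k^{1/p-1/2}$.

The *K-convexity constant* is the least $K$ such that, for every $m$ and every square-integrable $H:\mathbb R^m\to\mathbb R^d$,

$$\mathbb E\|Tg\|^2\le K^2\,\mathbb E\|H(g)\|^2,\qquad\text{where } T=\mathbb E[H(g)g^\top].$$

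**Fact 1** (Ball et al., 1994). For $1<p\le2$, the $\ell_p$-norm is $UC(2)$ with constant $p-1$. The dual of a $UC(2)$ norm with constant $t$ is $US(2)$ with constant $1/t$. By iteration, this dual has type 2 with constant $t^{-1/2}$.

**Fact 2** (Pisier, 1982). If a norm or its dual has type $p>1$ with constant $\tau$, then $K\le C(p,\tau)$.

## 3. Main Results

### 3.1. Lower bound on the error along the signal

**Theorem 1.** *Let $\|\cdot\|$ be $UC(r)$ with constant $t$, and let $|w^*|=1$. Suppose that*

$$M:=\max_{z\in\{\xi,y\}}\big(\mathbb E\|\widehat w(z)\|^{2r}\big)^{1/(2r)}<\infty.$$

*Then*

$$\big(\mathbb E\langle \widehat w-w^*,w^*\rangle^2\big)^{1/2}\ \ge\ \frac tr\cdot\frac{\mathbb E_X\|\mathbb E_\xi\widehat w\|^r}{M^r}.$$

The vector $\mathbb E_\xi\widehat w$ interpolates the noiseless labels, so Assumption 2 of Kur et al. (2024) bounds the numerator below by a constant. The quantity $M$ measures the cost of interpolating noise. When that assumption holds and $M\lesssim1/\mathcal G$, a $UC(2)$ norm thus has mean squared error at least $ct^2\mathcal G^4$.

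### 3.2. Lower bound for every uniformly convex norm

The next theorem needs no assumption on $M$ or on the norm of the signal. Its bound involves only linear invariants of the space, so no change of position avoids it.

**Theorem 2.** *Let $n\ge C(r)$, $d\ge Cn$, $1\le s\le d$ and $k=\lfloor d/s\rfloor$. Every norm on $\mathbb R^d$ that is $UC(r)$ with constant $t$ satisfies*

$$\Delta_s(\|\cdot\|)\ \ge\ c(r)\min\Big\{1,\ \rho_s+t^2\Big(\frac{d}{nK^2\beta_k^2}\Big)^r\Big\}.$$

To apply this when only $t$ is known, we need the sharp relation between convexity and type.

**Proposition 1.** *If a norm is $UC(2)$ with constant $t\in(0,1]$, then with $p=1+t$,*

$$\beta_k\le C\,k^{1/p-1/2}(\log ek)^{1/(2q)}\qquad\text{for all }k\ge1.$$

The $\ell_p$-norm shows that the power of $k$ is optimal. Kur et al. (2024), following Klartag and Milman (2008), use type $1+c(t)$. The exponent $1+t$, with a loss $k^{o(1)}$, can also be deduced from the theorem of Maurey and Pisier (1976). We give a direct proof with a logarithmic loss.

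### 3.3. A renorming of $\ell_p$

Fix $1<p\le2$, $r\ge2$ and $0<\delta\le(p-1)/2$. Let $a_1^\sharp\ge\dots\ge a_d^\sharp$ be the sorted absolute values of the coordinates of $a\in\mathbb R^d$. We use the SLOPE norm of Bogdan et al. (2015), and two scale parameters:

$$\|a\|_\lambda=\sum_j\lambda_ja_j^\sharp,\qquad\lambda_j=\sqrt{\log(ed/j)},\qquad\kappa=\frac{\delta}{\|\lambda\|_q},\qquad\mu=\frac{\kappa\sqrt d}{17}.$$

Put $S(a)=\kappa\|a\|_\lambda$ and $\psi(u,v)=u+\sqrt{u^2+v^2}$, and define

$$Q(a,b):=\psi(S(a),\mu|b|),\qquad\Phi(a,b):=\|a\|_p^r+Q(a,b)^r,\qquad\|w\|_\diamond^r:=\min_{a+b=w}\Phi(a,b). \tag{3}$$

Both $Q$ and $\Phi^{1/r}$ are norms on $\mathbb R^{2d}$, so $\|\cdot\|_\diamond$ is a norm. It is invariant under permutations and sign changes of the coordinates, and it depends on neither $n$ nor $s$.

**Theorem 3.** *The norm (3) has the following properties.*

*(a) $c\delta q^{-1/2}\|w\|_p\le\|w\|_\diamond\le2\|w\|_p$ for all $w$.*

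*(b) It is $UC(r)$ with constant $2^{1-r/2}\,t_\delta^{\,r/2}$, where $t_\delta=(p-1-\delta)/(1+2\delta)^2$.*

*(c) If $r=2$ and $\delta\le1/\sqrt{\log(ed)}$, it is $US(p)$ with constant $21$.*

*(d) If $d\ge Cn$ and $\eta:=\sqrt{\rho_s}+(\sqrt q\,G_p/\delta)^r\le c(r)$, then $\Delta_s(\|\cdot\|_\diamond)\le C(r)\eta^2$.*

The component $a$ estimates the signal and $b$ absorbs the residuals. This division comes from the hybrid interpolators of Muthukumar et al. (2020). The proof of (d) adapts the analysis of SLOPE and its square-root version (Bellec et al., 2018; Derumigny, 2018). What is new is that a uniformly convex norm can implement the division at the smallest cost Theorem 2 allows.

### 3.4. Optimal rates

**Theorem 4.** *Fix $1<p\le2$ and $r\ge2$. There are $t_0(p,r)>0$ and $\tau_0(p)$ for which the following holds. Fix $0<t\le t_0$ and $\tau\ge\tau_0$. Let $\mathcal N$ be the set of norms on $\mathbb R^d$ that are $UC(r)$ with constant $t$ and have type $p$ with constant $\tau$. For $n\ge C(r)$, $d\ge Cn$ and $1\le s\le d$,*

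$$\inf_{\|\cdot\|\in\mathcal N}\Delta_s(\|\cdot\|)\ \asymp\ \min\{1,\ \rho_s+G_p^{2r}\},$$

*with constants depending only on $p,r,t,\tau$. The lower bound holds for all $t,\tau>0$.*

**Theorem 5.** *Fix $t\in(0,1)$, and let $\mathcal N_t$ be the set of all norms on $\mathbb R^d$ that are $UC(2)$ with constant $t$. For $n\ge C(t)$, $d\ge Cn$ and $1\le s\le d$,*

$$c(t)\min\Big\{1,\ \rho_s+\frac{G_{1+t}^4}{\log d}\Big\}\ \le\ \inf_{\|\cdot\|\in\mathcal N_t}\Delta_s(\|\cdot\|)\ \le\ C(t)\min\big\{1,\ \rho_s+G_{1+t}^4\log^4d\big\}.$$

## 4. Discussion

### 4.1. On the tradeoff between curvature and benign overfitting

Kur et al. (2024, §4.1) argue from the growth of Gaussian complexity that type hinders benign overfitting. Theorem 4 proves this for the risk itself. In its class of norms, the worst-case error can tend to zero exactly when $n/d\to0$ and $n\gg s(d/s)^{2-2/p}$. Here we use $\rho_s\le C(p)G_p^2$. Type sets the necessary sample size, and the convexity exponent sets the speed of convergence beyond it.

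Theorem 5 gives two thresholds for the convexity constant. Let $s$ be fixed and $d\asymp n^\alpha$ with $\alpha>1$.

- Uniform consistency over $\Sigma_s$ is attainable if $t<1/(2\alpha-1)$, and impossible if $t>1/(2\alpha-1)$.
- Excess error $O(\log(n)/n)$ is attainable if $t<1/(4\alpha-1)$, and impossible if $t>1/(4\alpha-1)$.

For $\alpha\ge2$, the second statement also holds for the full mean squared error, by (1).

### 4.2. On the localized bound $\mathcal G^{2p}$

Fix $1<p<2$ and $1<\alpha<q/2$. Let $s=1$, $w^*=e_1$ and $d\asymp n^\alpha$, with $n$ large. Take $r=2$ and $\delta=1/\sqrt{\log(ed)}$ in (3).

The norm is then $UC(2)$ and $US(p)$ with dimension-free constants. By its symmetries, it is in both John's and isotropic position up to scaling. Since $\mu\ge1$ for large $d$, we have $\|e_1\|_\diamond\asymp1$. By Theorem 3(a), its unit ball has Gaussian complexity $\mathcal G\gtrsim G_p$. Nevertheless, (2) and Theorem 3(d) give

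$$T_1\le C(p)\Big(\frac{\log d}n+G_p^4\log^2d\Big)\le n^{-c(p,\alpha)}\,\mathcal G^{2p}.$$

The last step holds because $G_p$ is polynomially small and $G_p^{2p}=n^{-1}(d^2/n)^{p-1}$.

Thus curvature, symmetry, a good position and Gaussian covariates together do not make $\mathcal G^{2p}$ a lower bound on $T_1$. It remains a sharp upper bound, since $\ell_p$ attains it.

### 4.3. On the scope of the results

The proof of Theorem 1 rotates $Xw^*$ into $\xi$, and uses that both are Gaussian. We make no claim for other covariates. Our lower bounds concern $\Delta$, which includes any variance above the noise floor. They are not lower bounds on $T_1$ alone. The upper bounds apply to both quantities.

## 5. Conclusions

Uniform convexity, which gives upper bounds on the error of minimum-norm interpolation, also forces a lower bound. In sparse Gaussian regression we have found this cost up to constants for norms of a given type, and up to logarithms in terms of the convexity constant alone. Removing those logarithms and extending Theorem 1 to sub-Gaussian covariates remain open.

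## A. Proofs of the Lower Bounds

### A.1. Proof of Theorem 1

Write $e=w^*$ and

$$x=Xe,\qquad V=\|\widehat w\|,\qquad U=\|\widehat w(\xi)\|,\qquad\gamma=1-\langle\widehat w,e\rangle.$$

**Step I: Rotating the signal into the noise.** We show that

$$\mathbb EV^r\le\mathbb E\big[V^{r-1}U\,|1+\gamma|\big]. \tag{4}$$

As in the Maurey–Pisier proof of Gaussian concentration, we rotate a pair of independent Gaussian vectors:

$$x_\theta=x\cos\theta+\xi\sin\theta,\qquad\xi_\theta=\xi\cos\theta-x\sin\theta.$$

Set $X_\theta=X+(x_\theta-x)e^\top$ and $y_\theta=x_\theta+\xi_\theta$. Each pair $(X_\theta,\xi_\theta)$ has the law of $(X,\xi)$. Let $V_\theta,U_\theta,\gamma_\theta$ be the quantities above, computed from this pair.

Almost surely $X$ has rank $n$ on $e^\perp$. Fix such a realization. Then $X_\theta$ is surjective and $X_\theta^+$ is bounded uniformly in $\theta$. For every $w$,

$$V_\theta\le\|w\|+\|X_\theta^+(y_\theta-X_\theta w)\|. \tag{5}$$

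Taking $w=0$ shows that $V_\theta$ is bounded. Taking for $w$ the minimizer at another angle then shows that $\theta\mapsto V_\theta$ is Lipschitz.

For small $\theta>0$, choose

$$w=(1-\theta)\widehat w+\theta(1+\gamma)\widehat w(\xi).$$

Since $X_\theta=X+\theta\xi e^\top+O(\theta^2)$, we have

$$X_\theta w=(1-\theta)(x+\xi)+\theta(1+\gamma)\xi+\theta(1-\gamma)\xi+O(\theta^2)=y_\theta+O(\theta^2).$$

By (5), $V_\theta\le V+\theta(|1+\gamma|U-V)+O(\theta^2)$. The same computation applies starting from any angle, so

$$V_\theta'\le|1+\gamma_\theta|U_\theta-V_\theta\qquad\text{for almost every }\theta.$$

Multiply by $V_\theta^{r-1}$ and integrate over $[0,2\pi]$. The left side integrates to zero by periodicity. Hence

$$\int_0^{2\pi} V_\theta^r\,d\theta\le\int_0^{2\pi} V_\theta^{r-1}U_\theta|1+\gamma_\theta|\,d\theta.$$

Taking expectations and using Tonelli's theorem gives (4).

**Step II: Applying uniform convexity.** This step uses the symmetrization from the proof of Theorem 3.1 of Kur et al. (2024). Let $w_\pm=\widehat w(x\pm\xi)$. The vector $(w_+-w_-)/2$ interpolates $\xi$, so $UC(r)$ gives

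$$\mathbb E_\pm\|w_\pm\|^r\ge U^r+t\Big\|\frac{w_++w_-}2\Big\|^r.$$

By the symmetry of $\xi$ and Jensen's inequality, $t\,\mathbb E_X\|\mathbb E_\xi\widehat w\|^r\le\mathbb E[V^r-U^r]$. Convexity of $v\mapsto v^r$, then (4), then Hölder's inequality give

$$\mathbb E[V^r-U^r]\le r\,\mathbb E[V^{r-1}(V-U)]\le r\,\mathbb E[V^{r-1}U|\gamma|]\le rM^r(\mathbb E\gamma^2)^{1/2}.\qquad\square$$

### A.2. Proof of Theorem 2

**Step I: The minimax term.** We first adapt the usual Fano argument to show

$$\Delta_s\gtrsim\min\{1,\rho_s\}\ge1/n. \tag{6}$$

The sparse Varshamov–Gilbert lemma (cf. Raskutti et al., 2011) provides at least $\exp(cs\log(ed/s))$ unit vectors in $\Sigma_s$ at mutual distance at least $1/2$. As $n$ and $d$ are large, we can keep $J$ of them, where $J\ge16$ and $c\,n\min\{1,\rho_s\}\le\log J\le n$. Multiply them by $\epsilon=\sqrt{\log J/(8n)}$ to obtain a set $W\subset\Sigma_s$.

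The Kullback–Leibler divergences between the corresponding data distributions are at most $2n\epsilon^2$. By Fano's inequality, every decoder misidentifies a uniformly chosen $w^*\in W$ with probability at least $1/2$.

For fixed $h$, concentration on the sphere gives $\Pr(|Ph|>|h|/2)\le e^{-cd}$. Since $d\ge Cn$, with probability at least $3/4$ the points of $(I-P)W$ are $\epsilon/4$-separated.

Decode by minimizing $|(I-P)(\widehat w-w)|$ over $w\in W$. If the separation holds and the decoder errs, then $|(I-P)(\widehat w-w^*)|\ge\epsilon/8$. This has probability at least $1/4$, which proves (6).

From now on we may assume $\Delta_s\le1/16$.

**Step II: A large subspace on which the norm is small.** For a unit vector $w\in\Sigma_s$, let $v(w)=\mathbb E\widehat w$ when the signal is $w$. The map $v$ is odd, and $|v(w)-w|\le1/4$ by (2). Let $L\in(0,\infty)$ be the supremum of $\|v(w)\|$ over these $w$, and choose such a vector $e$ with $\|v(e)\|\ge L/2$. Extend $v$ homogeneously to all $s$-sparse vectors.

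Split the first $m=ks\ge d/2$ coordinates into $k$ blocks of size $s$. For $g\in\mathbb R^m\subset\mathbb R^d$ with blocks $g_1,\dots,g_k$, put $H(g)=\sum_iv(g_i)$. The vectors $v(g_i)-g_i$ are independent and centered, and the vectors $v(g_i)$ are independent and symmetric. Therefore

$$\mathbb E|H(g)-g|^2\le m/16,\qquad\mathbb E\|H(g)\|^2\le\beta_k^2L^2m.$$

Let $T=\mathbb E[H(g)g^\top]$, and let $\iota:\mathbb R^m\to\mathbb R^d$ be the inclusion. Bessel's inequality gives $\|T-\iota\|_{\rm HS}^2\le m/16$. So at most $m/4$ singular values of $T-\iota$ exceed $1/2$. It follows that $|Tz|\ge|z|/2$ on a subspace of dimension at least $3m/4$.

Let $E_0$ be spanned by the left singular vectors of $T$ with singular value at least $1/2$, and put $E=E_0\cap e^\perp$. Then $D:=\dim E\ge3m/4-1\ge d/4$, and $4TT^\top$ dominates the orthogonal projection onto $E$. Hence $2Tg$ is distributed as a standard Gaussian vector $g_E$ of $E$ plus an independent centered vector. By Jensen's inequality and the definition of $K$,

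$$\mathbb E\|g_E\|^2\le4\,\mathbb E\|Tg\|^2\le4K^2\beta_k^2L^2d. \tag{7}$$

**Step III: Interpolating inside the subspace.** Take $w^*=e$ and $z\in\{\xi,y\}$. Since $E\perp e$, the restriction $X_E$ of $X$ to $E$ is independent of $z$. The vector $X_E^+z$ interpolates $z$ and is rotationally invariant in $E$. Its squared length is distributed as $|z|^2/\chi^2_{D-n+1}$, with independent numerator and denominator.

Its direction is independent of its length and is distributed as $g_E/|g_E|$. Using $D\ge2n$, $n\ge C(r)$ and the equivalence of moments of Gaussian norms, we get

$$\big(\mathbb E\|X_E^+z\|^{2r}\big)^{1/(2r)}\le C(r)\sqrt{\frac nD}\cdot\frac{(\mathbb E\|g_E\|^2)^{1/2}}{\sqrt D}.$$

By minimality of $\widehat w(z)$ and (7), $M\le C(r)K\beta_kL\sqrt{n/d}$.

**Step IV: Conclusion.** Jensen's inequality gives $\mathbb E_X\|\mathbb E_\xi\widehat w\|^r\ge(L/2)^r$. The unknown $L$ therefore cancels in Theorem 1:

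$$\mathbb E\langle\widehat w-e,e\rangle^2\ge c(r)\,t^2\Big(\frac d{nK^2\beta_k^2}\Big)^r.$$

On the other hand, $\widehat w-e=b_0+(I-P)(\widehat w-e)$. By (6),

$$\mathbb E\langle\widehat w-e,e\rangle^2\le\frac{2n}{d(d-n-1)}+2\Delta_s\lesssim\Delta_s.$$

These two bounds and (6) prove the theorem. $\square$

### A.3. Proof of Proposition 1

Let $k\ge2$, and let $x_1,\dots,x_k$ be vectors that are not all zero. With $\pi$ a uniform random permutation, define a norm on $\mathbb R^k$ by

$$\nu(a)^2=\mathbb E_{\varepsilon,\pi}\Big\|\sum_i\varepsilon_ia_ix_{\pi(i)}\Big\|^2.$$

It is $UC(2)$ with constant $t$, and invariant under permutations and sign changes. Its dual satisfies

$$\nu_*(z)\ge\|z\|_\infty/\nu(e_1),\qquad\nu_*(\mathbf 1)\le k/\nu(\mathbf 1). \tag{8}$$

The first inequality follows by testing on basis vectors. The second holds because averaging over permutations gives $\nu(a)\ge k^{-1}|\sum_ia_i|\,\nu(\mathbf 1)$.

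Note that $1/t=q-1$. By Fact 1 and sign invariance, for all $z\in\mathbb R^k$ and $h>0$,

$$\mathbb E\,\nu_*\big((z_i(1+h\varepsilon_i))_i\big)^2\le\big(1+(q-1)h^2\big)\nu_*(z)^2.$$

Fix $u\ge0$. Start from $z=\mathbf 1$ and iterate this $N$ times with fresh signs and $h^2=u/N$. As $N\to\infty$, the central limit theorem shows that the resulting vector converges in law to $(e^{\sqrt u g_i-u/2})_i$. Fatou's lemma and (8) yield

$$\frac{\mathbb E\max_ie^{2\sqrt ug_i-u}}{\nu(e_1)^2}\le e^{(q-1)u}\frac{k^2}{\nu(\mathbf 1)^2}.$$

Choose $\zeta\ge0$ with $\Pr(g_1>\zeta)=1/k$, and set $u=\zeta^2/q^2$. With probability at least $1/2$, some $g_i$ exceeds $\zeta$. So the expectation on the left is at least $\frac12e^{(2q-1)u}$. Since $k\nu(e_1)^2=\sum_i\|x_i\|^2$, we obtain

$$\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|^2=\nu(\mathbf 1)^2\le2k\,e^{-\zeta^2/q}\sum_i\|x_i\|^2.$$

The standard Gaussian tail estimates give $e^{-\zeta^2/2}\le C\sqrt{\log ek}/k$. Thus $\beta_k^2\le Ck^{1-2/q}(\log ek)^{1/q}$, and $1-2/q=2/p-1$. $\square$

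## B. Proofs of the Upper Bounds and Optimal Rates

### B.1. Proof of Theorem 3(a)–(c)

We have $\lambda_j\ge1$ and $\sum_j\lambda_j^q\le d\int_0^1\log(e/x)^{q/2}dx$. Hence $d^{1/q}\le\|\lambda\|_q\le C\sqrt q\,d^{1/q}$. Together with Hölder's inequality, this gives

$$S(a)\le\delta\|a\|_p,\qquad\frac{c\delta}{\sqrt q}\,d^{-1/q}\le\kappa\le\delta d^{-1/q},\qquad\frac{c\delta}{\sqrt q}\,d^{1/p-1/2}\le\mu\le d^{1/p-1/2}. \tag{9}$$

**Part (a).** The upper bound follows by taking $(a,b)=(w,0)$. For the lower bound, take an optimal decomposition of $w$ and use $\|w\|_p\le\|a\|_p+d^{1/p-1/2}|b|$ with (9).

**Part (b).** Fix pairs $(a,b)$ and $(a',b')$. Put

$$u_\pm=S(a\pm a'),\qquad R_\pm=\sqrt{u_\pm^2+\mu^2|b\pm b'|^2},$$

and write $u_\pm=\bar u\pm\dot u$ and $R_\pm=\bar R\pm\dot R$. Let $R=\sqrt{\bar u^2+\mu^2|b|^2}$. Convexity and the triangle inequality give

$$Q(a,b)\le\bar u+R,\qquad R\le\bar R,\qquad|\dot u|\le\delta\|a'\|_p,\qquad|\dot R|\le|\dot u|+\mu|b'|.$$

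The parallelogram law gives $\bar R^2+\dot R^2=R^2+\dot u^2+\mu^2|b'|^2$. Therefore

$$\begin{aligned}D_2&:=\mathbb E_\pm Q(a\pm a',b\pm b')^2-Q(a,b)^2\\&\ge(\bar u+\bar R)^2+(\dot u+\dot R)^2-(\bar u+R)^2\\&\ge\bar R^2-R^2+(\dot u+\dot R)^2\\&=\mu^2|b'|^2+2\dot u^2+2\dot u\dot R\ \ge\ \mu^2|b'|^2-2\delta\|a'\|_p\,\mu|b'|.\end{aligned}$$

By Fact 1, $D_1:=\mathbb E_\pm\|a\pm a'\|_p^2-\|a\|_p^2\ge(p-1)\|a'\|_p^2$. Using also $Q(a',b')\le2\delta\|a'\|_p+\mu|b'|$, we get

$$D_1+D_2\ge(p-1-\delta)\big(\|a'\|_p^2+\mu^2|b'|^2\big)\ge t_\delta\big(\|a'\|_p^2+Q(a',b')^2\big).$$

Both $D_1$ and $D_2$ are nonnegative by convexity. The function $x\mapsto x^{r/2}$ is convex and superadditive on $[0,\infty)$, so

$$\mathbb E_\pm\Phi(a\pm a',b\pm b')-\Phi(a,b)\ge D_1^{r/2}+D_2^{r/2}\ge2^{1-r/2}t_\delta^{\,r/2}\,\Phi(a',b').$$

Given $w$ and $h$, choose the pairs so that $(a\pm a',b\pm b')$ are optimal decompositions of $w\pm h$. Then $a+b=w$ and $a'+b'=h$, and (b) follows.

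**Part (c).** If $\|h\|_\diamond\ge\|w\|_\diamond$, the triangle inequality suffices. So let $\|w\|_\diamond=1$ and $\|h\|_\diamond=\epsilon\le1$, and let $(a,b)$ be optimal for $w$.

Take an optimal decomposition of $h$. Move all coordinates of its first component that have absolute value at most $d^{-1/p}$ into the second component. Call the result $(a',b')$. Then $\|a'\|_1\le d^{1/q}\epsilon^p$, and the moved part has squared Euclidean norm at most $d^{1-2/p}\epsilon^p$. By (9) and $\delta\lambda_1\le1$,

$$\|a'\|_p\le\epsilon,\qquad S(a')\le\epsilon^p,\qquad\mu|b'|\le2\epsilon^{p/2}.$$

Put $u=S(a)+\epsilon^p$. The function $x\mapsto\psi(u,\sqrt x)^2$ is concave with slope at most 2. Hence

$$\mathbb E_\pm Q(a\pm a',b\pm b')^2\le\psi(u,\mu|b|)^2+2\mu^2|b'|^2\le(Q(a,b)+2\epsilon^p)^2+8\epsilon^p\le Q(a,b)^2+16\epsilon^p.$$

Clarkson's inequality gives $\mathbb E_\pm\|a\pm a'\|_p^p\le\|a\|_p^p+\epsilon^p$. The two numbers $\|a\pm a'\|_p$ differ by at most $2\epsilon$, so

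$$\mathbb E_\pm\|a\pm a'\|_p^2\le(\|a\|_p^p+\epsilon^p)^{2/p}+\epsilon^2\le\|a\|_p^2+5\epsilon^p.$$

Adding the two estimates gives $\mathbb E_\pm\|w\pm h\|_\diamond^2\le1+21\epsilon^p$. By Jensen's inequality, the same bound holds for the $p$-th power. $\square$

### B.2. Proof of Theorem 3(d)

Fix $w^*\in\Sigma_s$. The interpolator is $\widehat a+\widehat b$, where $(\widehat a,\widehat b)$ minimizes $\Phi$ subject to $X(a+b)=y$. For $a=w^*+h$, the best feasible $b$ is $b_0-Ph$. So $\widehat h=\widehat a-w^*$ minimizes the convex function

$$F(h)=\Phi(w^*+h,\ b_0-Ph).$$

Moreover $(I-P)(\widehat w-w^*)=(I-P)\widehat h$. It suffices to prove $\mathbb E|\widehat h|^2\le C(r)\eta^2$.

**Step I: A regular event.** Put $N=\sqrt d\,|b_0|$ and $\omega=b_0/|b_0|$. Let $\Omega$ be the event on which:

1. $\|X\|_{\rm op}\le2\sqrt d$ and $\sqrt n/2\le N\le2\sqrt n$;
2. $\sqrt d\,\langle\omega,h\rangle\le8\|h\|_\lambda$ for all $h$;
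3. $|Xh|\ge\sqrt n\,|h|/4$ whenever $\|h\|_\lambda\le\sqrt n\,|h|/50$.

We claim that $\Pr(\Omega^c)\le Ce^{-cn}+d^{-6}$. Item 1 follows from the standard tail bounds for Gaussian matrices and $\chi^2$ variables.

For $x\ge4$, a union bound over subsets of coordinates gives

$$\Pr\Big(\max_j\frac{g_j^\sharp}{\lambda_j}>x\Big)\le\sum_{j=1}^d\Big(\frac{ed}j\Big)^{j(1-x^2/2)}\le(ed)^{2-x^2/2}. \tag{10}$$

The vector $\omega$ is distributed as $g/|g|$, and $|g|\ge\sqrt d/2$ with probability at least $1-e^{-cd}$. So (10) with $x=4$ gives item 2.

Integrating (10) gives $\mathbb E\max_jg_j^\sharp/\lambda_j\le5$. The set $\mathcal C$ of unit vectors with $\|h\|_\lambda\le\sqrt n/50$ therefore has $\mathbb E\sup_{h\in\mathcal C}\langle g,h\rangle\le\sqrt n/10$. Gordon's (1988) inequality states that, with probability at least $1-e^{-x^2/2}$,

$$\inf_{h\in\mathcal C}|Xh|\ge\frac n{\sqrt{n+1}}-\mathbb E\sup_{h\in\mathcal C}\langle g,h\rangle-x.$$

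Taking $x=\sqrt n/4$ gives item 3.

**Step II: A basic inequality.** Put $\sigma=s^{1/p-1/2}$ and $\Lambda=(\sum_{j\le s}\lambda_j^2)^{1/2}\le\sqrt{2n\rho_s}$. Then $\|w^*\|_p\le\sigma$ and $\|w^*\|_\lambda\le\Lambda$. For every $h$,

$$\|w^*+h\|_p-\|w^*\|_p\ge-\sigma|h|,\qquad\|w^*+h\|_\lambda-\|w^*\|_\lambda\ge\|h\|_\lambda-2\Lambda|h|. \tag{11}$$

For the first inequality, restrict to a set of $s$ coordinates containing the support of $w^*$. For the second, assign $\lambda_1,\dots,\lambda_s$ to those coordinates in decreasing order of $|w_j^*|$. Assign the remaining weights to the other coordinates in decreasing order of $|h_j|$. The difference is then at least $-\Lambda|h|+\sum_{j>s}\lambda_jh_j^\sharp$, which implies the claim.

Work on $\Omega$, and let $h=\widehat h/\max\{1,|\widehat h|\}$. By convexity, $F(h)\le F(0)$.

The function $\Theta(x,u,v)=x^r+\psi(u,v)^r$ is convex on $[0,\infty)^3$. At the point $(x_0,u_0,v_0)=(\|w^*\|_p,S(w^*),\mu|b_0|)$, its derivatives satisfy

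$$0\le\partial_x\Theta\le r\sigma^{r-1},\qquad v_0\,\partial_v\Theta\ge rv_0^r,\qquad\frac{\partial_u\Theta}{\partial_v\Theta}=\frac{\psi(u_0,v_0)}{v_0}\in[1,3].$$

For the last bound we used $\kappa/v_0=17/N$, so that $u_0/v_0\le17\Lambda/N\le1$ when $\eta$ is small.

Apply the tangent-plane inequality for $\Theta$ to $F(h)\le F(0)$, divide by $v_0\partial_v\Theta$, and use (11). With $z=Ph/|b_0|$, we obtain

$$\ell:=|\omega-z|-1\le B|h|-\frac{17}N\|h\|_\lambda,\qquad B:=\Big(\frac\sigma{v_0}\Big)^r+\frac{102\Lambda}N. \tag{12}$$

By (9) and item 1, $\sigma/v_0\le C\sqrt q\,G_p/\delta$. Thus $B\le C(r)\eta$, and we may assume $B\le10^{-3}$.

**Step III: The error on the regular event.** By (12), $-1\le\ell\le1$. Multiplying (12) by $2+\ell\in[1,3]$ gives

$$|z|^2-2\langle\omega,z\rangle=\ell(2+\ell)\le3B|h|-\frac{17}N\|h\|_\lambda.$$

Since $P\omega=\omega$, item 2 gives $2\langle\omega,z\rangle\le16\|h\|_\lambda/N$. Hence

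$$|z|^2+\|h\|_\lambda/N\le3B|h|.$$

In particular $\|h\|_\lambda\le6B\sqrt n\,|h|$, so item 3 applies. With item 1, it gives $|z|\ge|Xh|/(2N)\ge|h|/16$. It follows that $|h|\le768B<1$. Therefore $h=\widehat h$, and $|\widehat h|\le C(r)\eta$ on $\Omega$.

**Step IV: The exceptional event.** Comparing with the feasible pair $(0,X^+y)$ gives $\kappa|\widehat a|\le S(\widehat a)\le\mu|X^+y|$. Hence

$$|\widehat h|\le1+\sqrt d\,\big(|Pw^*|+|b_0|\big).$$

Both $|Pw^*|$ and $|b_0|$ have fourth moment at most $C(n/d)^2$, so $\mathbb E|\widehat h|^4\le Cn^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[|\widehat h|^2\mathbb 1_{\Omega^c}\big]\le Cn\big(e^{-cn}+d^{-6}\big)^{1/2}\le C/n\le C\eta^2.\qquad\square$$

### B.3. Proof of Theorems 4 and 5

**Lower bounds.** For $k=\lfloor d/s\rfloor$, we have $d/(nk^{2/p-1})\ge G_p^2$. For Theorem 4, insert $\beta_k\le\tau k^{1/p-1/2}$ and Fact 2 into Theorem 2. For Theorem 5, take $r=2$ and $p=1+t$, and use Proposition 1 instead. Here $K\le C(t)$ by Facts 1 and 2, and the logarithmic loss is $(\log ek)^{2/q}\lesssim\log d$.

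**Upper bounds.** The Euclidean norm is $UC(r)$ with constant 1, has type $p$ with constant 1, and satisfies $\Delta_s\le1$. It gives the claimed bound whenever the smallness condition of Theorem 3(d) fails for the parameters chosen below.

For Theorem 4, take $\delta=(p-1)/2$ in (3). Theorem 3(b) supplies $t_0(p,r)$. Since $\ell_p$ has type $p$ with an absolute constant, Theorem 3(a) supplies $\tau_0(p)$. Theorem 3(d) gives the rate.

For Theorem 5, take $r=2$, $\delta=1/\log d$ and $p=1+t+9\delta$. For $n\ge C(t)$ we have $p\le2$, and

$$t_\delta=\frac{t+8\delta}{(1+2\delta)^2}\ge t.$$

So the norm (3) belongs to $\mathcal N_t$. Finally, $q\le1+1/t$ and $G_p\le d^{9\delta}G_{1+t}=e^9G_{1+t}$. Theorem 3(d) gives $\Delta_s\le C(t)(\rho_s+G_{1+t}^4\log^4d)$. $\square$
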